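# Universality of staircase dual feasible functions under composition

Claude

*Autonomous unpublished manuscript*

*Abstract:* We show that each of four classical one-parameter families of maximal dual feasible functions is universal under composition. A maximal dual feasible function with rational values on a finite set agrees there with a composition of Fekete–Schepers staircase functions. The same holds for the functions of Vanderbeck, of Carlier, Clautiaux and Moukrim, and of Burdett and Johnson. For the last family the values may be irrational. For $m$ arguments with common denominator $L$ and values with common denominator $d$, it suffices to compose $(Ld)^{O(m^2)}$ functions, and $\Omega(L)$ functions may be needed for $m=2$.

Consequently, compositions from each family attain the column generation bound of every one-dimensional cutting stock instance. Moreover, every integral valid inequality for an unbounded integer knapsack with positive weights is dominated by one obtained by repeated scaling and rounding alone. The families differ when the number of composed functions is bounded. With parameters depending on the instance, $2^{O(\varepsilon^{-9})}$ Burdett–Johnson functions always yield $1-\varepsilon$ times the column generation bound, whereas no fixed number of functions from the three staircase families guarantees more than $4/5$ of it.

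*Key-Words:* Dual feasible functions; Composition; Dominance; Cutting stock; Chvátal–Gomory rounding; Diophantine approximation.

## 1 Introduction

Dual feasible functions provide lower bounds for cutting and packing problems and valid inequalities for integer programs [1, 9]. A *dual feasible function (DFF)* is a map $f:[0,1]\to[0,1]$ such that $\sum x_i\le 1$ implies $\sum f(x_i)\le 1$ for every finite list of numbers $x_i\in[0,1]$. It is *maximal* (an MDFF) if no other DFF is pointwise at least as large. By [7], the MDFFs are exactly the superadditive functions $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(x)+f(1-x)=1$. They are nondecreasing, and a composition of MDFFs is an MDFF.

An instance of the one-dimensional cutting stock problem (1D-CSP) has a stock length $L$, item lengths $l_i\in(0,L]$ and demands $b_i\in\mathbb N$. A DFF $f$ gives the bound
$$z[f]:=\sum_i b_i\,f(l_i/L).$$
Let $z_{LP}$ be the column generation bound, i.e. the value of the linear program of Gilmore and Gomory [14]. Then $z_{LP}$ is the maximum of $z[f]$ over all MDFFs. Indeed, every DFF gives a feasible dual solution. Conversely, optimal dual prices $\pi_i$ give the DFF $x\mapsto\max(\{0\}\cup\{\pi_i:l_i\le xL\})$, which lies below an MDFF by Zorn's lemma.

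We consider four families of MDFFs. In the second and third, the formula applies for $x<\frac12$, and symmetry defines the other values.

- The functions of Fekete and Schepers [11], for integers $k\ge1$:
$$f_{FS,1}(x;k)=\begin{cases}x,&\text{if }(k+1)x\in\mathbb Z,\\ \lfloor (k+1)x\rfloor/k,&\text{otherwise.}\end{cases}$$
- The maximal version [9] of the functions of Vanderbeck [20], for integers $k\ge2$:
$$f_{VB,2}(x;k)=\max\{0,\lceil kx\rceil-1\}/(k-1).$$
- The functions of Carlier, Clautiaux and Moukrim [6], for real $C\ge1$:
$$f_{CCM,1}(x;C)=\lfloor Cx\rfloor/\lfloor C\rfloor.$$
- The functions of Burdett and Johnson [5], for real $C\ge1$, with $\operatorname{frac}(t):=t-\lfloor t\rfloor$:
$$f_{BJ,1}(x;C)=\frac1{\lfloor C\rfloor}\left(\lfloor Cx\rfloor+\max\left\{0,\frac{\operatorname{frac}(Cx)-\operatorname{frac}(C)}{1-\operatorname{frac}(C)}\right\}\right).$$

The first three are the *staircase families*. The *depth* of a composition is the number of functions composed.

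Rietz, Alves and Valério de Carvalho [19] observed that one family can dominate another, because an instance involves only finitely many arguments. For integer data they proved that $f_{BJ,1}$ can replace $f_{FS,1}$ and that $f_{CCM,1}$ can replace $f_{VB,2}$, while $f_{BJ,1}$ and $f_{CCM,1}$ are incomparable. This raises the question whether some explicit family can replace *all* MDFFs. We show that each of the four does so once compositions are allowed, provided, for the staircase families, that the values to be reproduced are rational.

Composition is a standard way to build MDFFs [1], and it already occurs in the bounds of [11]. To our knowledge, its reach had not been determined. Köppe and Wang [16] found by computer many extreme MDFFs outside the known families. In [17] they proved an approximation theorem by two-slope functions for DFFs on the real line. The classical generation theorems of Chvátal [8] and of Blair and Jeroslow [2] use rounding together with nonnegative linear combinations. Iterated mixed-integer rounding yields particular families of inequalities [10, 15], and compositions of two maps $x\mapsto\lfloor\lambda x\rfloor$ are studied in [18].

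Section 2 proves universality, with a bound on the depth. Section 3 shows that compositions of $f_{BJ,1}$ also reproduce irrational values and approximate $z_{LP}$ at a depth independent of the instance. Section 4 contains lower bounds on the depth. Section 5 shows that Chvátal's procedure needs no additions for a knapsack constraint with positive weights. Section 6 concludes.

Functions act on vectors componentwise. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, and $\|t\|$ for the distance from $t\in\mathbb R$ to $\mathbb Z$. All constants in $O(\cdot)$ are absolute. We often use Dirichlet's theorem: for $u\in\mathbb R^m$ and an integer $A\ge1$, there is an integer $1\le j\le A^m$ with $\|ju_i\|\le1/A$ for all $i$.

## 2 Compositions of staircase functions

**Theorem 1.** *Let $f$ be an MDFF that takes rational values on a set $X\subset[0,1]$ of $m$ numbers. Then each of the four families contains functions whose composition agrees with $f$ on $X$. If $LX\subset\mathbb Z$ and $d\,f(X)\subset\mathbb Z$ for integers $L\ge2$ and $d\ge1$, then depth $(Ld)^{O(m^2)}$ suffices.*

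The staircase families take only rational values, so the assumption on $f$ is necessary for them.

**Example.** Take $L=21$ and one item each of lengths $7$ and $15$. It is shown in [19] that no function $f_{VB,2}$ attains the bound $4/3$. The composition $g=f_{VB,2}(f_{VB,2}(\cdot\,;7);4)$ maps $\frac13\mapsto\frac13\mapsto\frac13$ and $\frac27\mapsto\frac16\mapsto0$. Hence $z[g]=4/3$.

The idea of the proof is as follows. A staircase function with a large parameter moves the vector of arguments by a tiny step. By Kronecker's theorem, the parameter can be chosen to steer this step, subject to the integer relations among the arguments. We follow a generic segment, along which these relations occur one at a time. The only relations that cannot be crossed in both directions describe a full cutting pattern, and dual feasibility ensures that we meet those from the permitted side.

### 2.1 Regular steps

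An integer $k\ge2$ is *regular* for $u\in(0,1)^m$ if no $ku_i$ is an integer. The corresponding *regular step* replaces $u$ by
$$T_k(u):=\frac{\lfloor ku\rfloor}{k-1}=u+\frac{u-\operatorname{frac}(ku)}{k-1}.\tag{1}$$
Each family can perform this step. Indeed, for $C<k$ sufficiently close to $k$, the definitions give
$$T_k(u)=f_{FS,1}(u;k-1)=f_{VB,2}(u;k)=f_{CCM,1}(u;C)=f_{BJ,1}(u;C),\tag{2}$$
as in Propositions 1 and 2 of [19].

For $n\in\mathbb Z^m$ define the affine function
$$P_n(w):=\sum_{n_i>0}n_iw_i+\sum_{n_i<0}|n_i|(1-w_i).$$
It is the length of a pattern made of items $w_i$ and $1-w_i$, and it differs from $n\cdot w$ by an integer constant. For a vector $x$ with
$$0<x_1<\dots<x_m<\tfrac12\tag{3}$$
put
$$Q(x):=\{y\in[0,1]^m:\ P_n(y)\le1\text{ for all }n\text{ with }P_n(x)\le1\}.$$
Since $P_n(x)\ge x_1|n|_1$, this is a rational polytope. It lies in $[0,\frac12]^m$ and contains $f(x)$ for every MDFF $f$. Because $1-x_i>\frac12$, a vector $n$ with $P_n(x)\le1$ is either nonnegative or has exactly one negative entry, which equals $-1$. We also note that
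$$|w-x|_\infty\le\varepsilon x_1\ \Longrightarrow\ P_n(w)\ge(1-\varepsilon)P_n(x)\ \text{ for all }n.\tag{4}$$

**Proposition 1.** *Let $x$ satisfy (3), and let $y\in Q(x)$ with $dy\in\mathbb Z^m$ for an integer $d\ge1$. Then $y$ is reached from $x$ by finitely many regular steps, the last of which is $T_{d+1}$. If $Lx\in\mathbb Z^m$ for a positive integer $L$, then $(Ld)^{O(m^2)}$ steps suffice.*

This implies Theorem 1. Let $x$ list the distinct numbers in $(0,\frac12)$ of the form $t$ or $1-t$ with $t\in X$. By symmetry, two MDFFs that agree on $x$ agree on $X$. Now apply Proposition 1 to $y=f(x)$ and use (2).

### 2.2 Steering the steps

Let $0<\gamma\le1\le K$. A direction $e\in\mathbb R^m$ is *$(\gamma,K)$-free at $w$* if, for every unit vector $\nu$ with $\nu\cdot e\ge0$, there is an integer $k$ with $|k|\le K$ such that
$$\operatorname{frac}(kw)\in[\gamma,1-\gamma]^m\quad\text{and}\quad\nu\cdot(w-\operatorname{frac}(kw))\ge\gamma.\tag{5}$$
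The same integers show that $e$ is then $(\gamma/2,K)$-free at every point within distance $\gamma/(4K)$ of $w$.

The first lemma is a discrete version of the touching ball argument for invariant sets [4].

**Lemma 1.** *Suppose that $q-p$ is $(\gamma,K)$-free at every point of the segment $[p,q]$. Let $0<\rho\le\gamma/(4K)$, and assume that all points within distance $\rho$ of the segment lie in $(0,1)^m$. Then from any $u$ with $|u-p|\le\rho$, a point within distance $\rho$ of $q$ is reached in at most $5\rho^{-1}(5m/\gamma)^{m+2}$ regular steps.*

**Proof.** Given the current point $u$, let $w$ be the last point of the segment with $|w-u|\le\rho$. Assume $w\ne q$. Then $\nu:=(w-u)/\rho$ is a unit vector with $\nu\cdot(q-p)\ge0$. Choose $k_0$ as in (5).

Put $J:=\lceil5m/(\gamma\rho)\rceil$ and $A:=\lceil4\sqrt m/\gamma\rceil$. By Dirichlet's theorem there is $1\le j\le A^m$ such that $jJu$ is within distance $\gamma/4$ of $\mathbb Z^m$. Let $k:=k_0+jJ$. Since $|k_0(u-w)|\le\gamma/4$, the vector $\operatorname{frac}(ku)$ is within distance $\gamma/2$ of $\operatorname{frac}(k_0w)$. Thus $k$ is regular for $u$.

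By (1), $T_k(u)=u+hv$ with $h=1/(k-1)$ and $v=u-\operatorname{frac}(ku)$, where
$$\nu\cdot v\ge\frac\gamma4,\qquad|v|^2\le m,\qquad\frac1{2JA^m}\le h\le\frac{\gamma\rho}{4m}.$$
Therefore
$$|w-T_k(u)|^2\le\rho^2-\frac{h\rho\gamma}2+h^2m\le\rho^2-\frac{h\rho\gamma}4\le\Big(\rho-\frac{h\gamma}8\Big)^2.$$
After this step, $w$ advances to $q$ or by at least $\gamma/(16JA^m)$. The segment has length at most $\sqrt m$, which gives the bound. ■

A rational starting point satisfies many integer relations. The next lemma allows us to leave it towards any point of a small cube. All cubes are axis-parallel.

**Lemma 2.** *Let $x$ satisfy (3) and $Lx\in\mathbb Z^m$. There are a point $x'$, obtained from $x$ by one regular step, a cube $U$ and numbers $\gamma,K$ with the following properties.*

1. *The point $x'$ and the cube $U$ lie within distance $1/(4L^2)$ of $x$.*
2. *For every $p\in U$, the direction $p-x'$ is $(\gamma,K)$-free at all points of $[x',p]$.*
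3. *The numbers $1/\gamma$ and $K$ and the inverse side length of $U$ are at most $L^{O(m)}$.*

**Proof.** Note that $m<L$. Put $s_0:=2$ and $s_i:=1/x_i+1/L$ for $1\le i\le m$, so that $s_i\le L+1$. For $i\ge1$ we have $s_ix_j=x_j/x_i+x_j/L$, and $x_j/x_i$ has a denominator less than $L/2$. Hence $\lfloor s_ix_j\rfloor=\lfloor x_j/x_i\rfloor$ for $i\ge1$, and
$$\operatorname{frac}(s_ix)\in[L^{-2},1-L^{-2}]^m\qquad(0\le i\le m).$$
Let $v_i:=x-\operatorname{frac}(s_ix)$. Then $v_0=-x$ and $\lfloor s_ix\rfloor=v_i-(s_i-1)v_0$. For a unit vector $\nu$ and $G:=\max_i|\nu\cdot v_i|$, it follows that
$$\Big|\nu_i+\sum_{j>i}\lfloor x_j/x_i\rfloor\nu_j\Big|\le(L+1)G\qquad(1\le i\le m).$$
Back substitution gives $1\le|\nu|_1\le(L+1)^{m+1}G$. Thus $G\ge g:=(L+1)^{-m-1}$.

Let $B$ be the ball of radius $g/2$ around $v_0+\dots+v_m$, and put $\gamma:=g/(8m)\le L^{-2}/8$. If $e\in B$ and $\nu\cdot e\ge0$, then $\sum_i\nu\cdot v_i\ge-g/2$. Since one of these $m+1$ terms has absolute value at least $g$, we obtain
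$$\nu\cdot v_i\ge g/(2m)=4\gamma\quad\text{for some }i.\tag{6}$$

It remains to imitate the real multipliers $s_i$ by integers. The number $N:=Lm/\gamma$ is an integer multiple of $L$. So $N+2$ is regular for $x$, and
$$x':=T_{N+2}(x)=\frac N{N+1}\,x,\qquad|x'-x|\le\gamma.$$
For every integer $j$ we have $-jLx'\equiv\frac{jL}{N+1}x$ modulo $\mathbb Z^m$. Put $k_i:=-L\lfloor s_i(N+1)/L\rfloor$. Then $|k_i|\le K:=(L+1)(N+1)$, and $\operatorname{frac}(k_ix')$ is within distance $\gamma$ of $\operatorname{frac}(s_ix)$.

By (6), every $e\in B$ is $(2\gamma,K)$-free at $x'$. It is therefore $(\gamma,K)$-free within distance $\gamma/(2K)$ of $x'$. Since $|e|\le3m^2$ on $B$, we can take for $U$ the cube inscribed in the ball $x'+\frac{\gamma}{6m^2K}B$. ■

We also need a quantitative form of Kronecker's theorem. The proof is the classical kernel argument, cf. [3].

**Lemma 3.** *Let $0<\delta,\eta\le\frac12$, $H:=\lceil m^2/\delta^4\rceil$ and $K:=\lceil(2H+1)^m/\eta\rceil$. Let $w,\theta\in\mathbb R^m$, and suppose that $n\cdot\theta\in\mathbb Z$ for every $n\in\mathbb Z^m$ with $|n|_\infty\le H$ and $\|n\cdot w\|\le\eta$. Then some integer $k$ with $|k|\le K$ satisfies $\|kw_i-\theta_i\|\le\delta$ for all $i$.*

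**Proof.** Write
$$\Phi(t):=\prod_i\cos^{2H}(\pi t_i)=\sum_{|n|_\infty\le H}c_n\exp(2\pi\mathrm i\,n\cdot t).$$
Here $c_n\ge0$, $\sum c_n=1$ and $c_0\ge(2H+1)^{-m}$. The mean of $\Phi((k_1-k_2)w-\theta)$ over $1\le k_1,k_2\le K$ equals
$$\sum_n c_n\exp(-2\pi\mathrm i\,n\cdot\theta)\,\Big|\frac1K\sum_{k=1}^K\exp(2\pi\mathrm i\,k\,n\cdot w)\Big|^2.$$
The terms with $\|n\cdot w\|\le\eta$ are nonnegative and include $c_0$. The others have total absolute value at most $(2K\eta)^{-2}$. So for some $|k|\le K$,
$$\Phi(kw-\theta)\ge\tfrac12(2H+1)^{-m}>\exp(-4m\sqrt H).$$
On the other hand, if $\|t_i\|>\delta$ for some $i$, then $\Phi(t)\le(1-4\delta^2)^H\le\exp(-4m\sqrt H)$. ■

### 2.3 Proof of Proposition 1

Suppose first that $x$ is not rational. By Dirichlet's theorem there are arbitrarily large $k$ with $(k-1)x$ as close to $\mathbb Z^m$ as we wish. Such $k$ are regular, and $T_k(x)$ is a rational point arbitrarily close to $x$. The values $P_n(x)$ that exceed $1$ have a minimum. Hence (4) gives $Q(x)\subseteq Q(T_k(x))$ for large $k$, and (3) is preserved.

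We may thus assume $Lx\in\mathbb Z^m$. Put $M:=Ld$, and take $x'$ and $U$ from Lemma 2. If $P_n(x)>1$, then $P_n(x)\ge1+1/L$. So (4) gives
$$p\in U,\ P_n(p)\le1\ \Longrightarrow\ P_n(x)\le1.\tag{7}$$

*Step 1: a cube near the target.* Let $x^2:=(x_1^2,\dots,x_m^2)$. We claim that $P_n(x)\le1$ implies $P_n(x^2)\le1-L^{-2}$. For $n\ge0$ we even have $P_n(x^2)\le\frac12$. If $n_j=-1$, then $\sum_{i\ne j}n_ix_i\le x_j$. Only items $x_i<x_j$ occur in this sum, so $\sum_{i\ne j}n_ix_i^2<x_j^2$. Both sides are multiples of $L^{-2}$, and the claim follows.

Put $s:=1/(2d+2)$, and let $V$ be the cube with centre $(1-s)y+sx^2$ and half side length $s/(4L^3)$. The constraints of $Q(x)$ have $|n|_1\le L$, so $V\subseteq Q(x)$. If $u$ is within distance $s/(4L^3)$ of $V$, then
$$\Big|(d+1)u_i-dy_i-\frac{y_i+x_i^2}2\Big|\le\frac1{4L^3}.$$
Thus $0<(d+1)u_i-dy_i<1$. This means that $d+1$ is regular for $u$ and $T_{d+1}(u)=y$.

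Put $r:=s/(4L^2)$. The point $x'$ and the cubes $U,V$ lie in $[2r,1-2r]^m$.

*Step 2: a generic segment.* Let $\lambda$ be the smaller of the side lengths of $U$ and $V$, and put
$$\sigma:=\frac\lambda{18}\Big(\frac r9\Big)^m,\qquad\beta:=\frac{\sigma r}{32m},\qquad\delta:=\frac{r\beta}{8m},\qquad H:=\Big\lceil\frac{m^2}{\delta^4}\Big\rceil.$$
Both $1/\delta$ and $H$ are at most $M^{O(m)}$. We claim that there are $p\in U$, $q\in V$ and $0<\eta\le\min\{\delta,1/(3H)\}$, with $1/\eta\le M^{O(m^2)}$, such that the following two conditions hold.

(G1) For all $n\in\mathbb Z^m$ with $0<|n|<4/r$, the numbers $|P_n(p)-1|$, $|P_n(q)-1|$ and $|n\cdot(q-p)|$ are at least $\sigma$.

(G2) For all linearly independent $n,n'\in\mathbb Z^m\cap[-H,H]^m$ and all integers $n_0,n_0'\in[-mH,mH]$, the number
$$\Delta:=(n\cdot p-n_0)(n'\cdot q-n_0')-(n'\cdot p-n_0')(n\cdot q-n_0)$$
satisfies $|\Delta|>2mH\eta$.

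Choose $p$ and $q$ independently and uniformly. An affine function of one coordinate, with slope of absolute value at least $1$, lies in $[-\mu,\mu]$ with probability at most $2\mu/\lambda$. Hence (G1) fails with probability at most $(9/r)^m\cdot6\sigma/\lambda=\frac13$.

For (G2), choose $i,j$ with $n_in_j'-n_i'n_j\ne0$. The function $\Delta$ is affine in $p_i$, and its slope is an affine function of $q$ in which $q_j$ has this nonzero integer coefficient. Applying the above estimate twice gives $|\Delta|\le\mu^2$ with probability at most $4\mu/\lambda$. There are at most $M^{O(m^2)}$ choices of $n,n',n_0,n_0'$. So $\eta$ can be chosen as stated, with (G2) failing with probability at most $\frac13$. This proves the claim.

*Step 3: the direction $e:=q-p$ is free along $[p,q]$.* Fix $w\in[p,q]$ and a unit vector $\nu$ with $\nu\cdot e\ge0$. Call an integer pair $(n,n_0)$ a *near relation* if $0<|n|_\infty\le H$ and $|n\cdot w-n_0|\le\eta$. For two near relations,
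$$|\Delta|=|(n\cdot w-n_0)(n'\cdot e)-(n'\cdot w-n_0')(n\cdot e)|\le2mH\eta.$$
By (G2), $n$ and $n'$ are parallel. The integers $n_in_0'-n_i'n_0$ then have absolute value at most $2H\eta<1$, so the pairs are parallel too. Thus all near relations, if there are any, are integer multiples of a single near relation $(n,n_0)$.

We construct a point $\theta$ with
$$\theta\in[\tfrac r2,1-\tfrac r2]^m,\qquad n\cdot\theta\in\mathbb Z,\qquad\nu\cdot(w-\theta)\ge\frac{r\beta}4=2m\delta.\tag{8}$$
The middle condition is omitted if there is no near relation. We distinguish three cases.

A. There is no near relation, or $|n|\ge4/r$. Let $\theta$ be a point nearest to $w-r\nu/2$ that satisfies the middle condition. Its distance from $w-r\nu/2$ is at most $r/8$, so (8) holds.

In the remaining cases $|n|<4/r$. By (G1) we may choose the sign of $(n,n_0)$ so that $n\cdot e\ge\sigma$. Write $\nu=a\,n/|n|+\nu'$ with $\nu'\cdot n=0$.

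B. Suppose $|\nu'|\ge\beta$. Put
$$\theta:=w-\frac r2\,\frac{\nu'}{|\nu'|}-\frac{n\cdot w-n_0}{|n|^2}\,n.$$
Then $n\cdot\theta=n_0$, $|\theta-w|\le r$ and $\nu\cdot(w-\theta)\ge r\beta/2-\eta\ge r\beta/4$.

C. Suppose $|\nu'|<\beta$. Then $|a|\ge\frac12$. If $a\le-\frac12$, we would have $\nu\cdot e\le-\sigma r/8+\beta\sqrt m<0$. So $a\ge\frac12$.

The number $P_n(w)\ge2r$ is within $\eta$ of a positive integer $P$. Assume $P=1$. Since $P_n$ increases along the segment, $P_n(p)\le1+\eta$ and $P_n(q)\ge1-\eta$. As $\eta<\sigma$, condition (G1) gives $P_n(p)<1<P_n(q)$. By (7), this contradicts $q\in Q(x)$. Hence $P\ge2$.

Let $v\in\{0,1\}^m$ have $v_i=1$ exactly where $n_i<0$, so that $P_n(v)=0$. Put
$$\theta:=(1-t)v+tw,\qquad t:=\frac{P-1}{P_n(w)}\in[\tfrac14,1].$$
Then $\theta\in[\frac r2,1-\frac r2]^m$ and $P_n(\theta)=P-1$. Therefore $n\cdot\theta\in\mathbb Z$ and $n\cdot(w-\theta)\ge\frac12$. It follows that
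$$\nu\cdot(w-\theta)\ge\frac r{16}-\beta\sqrt m\ge\frac r{32},$$
and (8) holds again.

In every case, Lemma 3 gives $|k|\le K':=\lceil(2H+1)^m/\eta\rceil$ with $|\operatorname{frac}(kw)-\theta|_\infty\le\delta$. By (8), the direction $e$ is $(\delta,K')$-free at $w$.

*Step 4: the walk.* Let $\rho:=\min\{\gamma/(4K),\,\delta/(4K'),\,s/(4L^3)\}$, with $\gamma,K$ from Lemma 2. Go from $x$ to $x'$, apply Lemma 1 to $[x',p]$ and then to $[p,q]$, and finish with $T_{d+1}$. By Step 1 we arrive at $y$. We have $1/\rho\le M^{O(m^2)}$, and $1/\gamma$ and $1/\delta$ are at most $M^{O(m)}$. So the number of steps is $M^{O(m^2)}$. ■

**Corollary 1.** *Fix one of the four families.*

1. *For every instance of the 1D-CSP, some composition $g$ of its members satisfies $z[g]=z_{LP}$. For integer data with $m$ item lengths, depth $L^{O(m^3)}$ suffices.*
2. *Every MDFF is the pointwise limit of a sequence of such compositions.*

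**Proof.** Form $x$ from $X=\{l_i/L\}$ as in Subsection 2.1. For an MDFF $f$, the bound $z[f]$ is an affine function of $f(x)\in Q(x)$. This affine function is maximized over $Q(x)$ at a vertex, which is reached by Proposition 1. For integer data the constraints have $|n|_1\le L$, so the vertex has a common denominator at most $L^m$ by Hadamard's inequality.

For the second part, take increasing finite sets $X_j$ whose union is dense and contains $0$, $1$ and all discontinuities of $f$. Rational points are dense in each polytope $Q(x)$, so some composition $g_j$ is within $1/j$ of $f$ on $X_j$. Monotonicity gives $g_j\to f$ everywhere. ■

## 3 Compositions of $f_{BJ,1}$

The linear ramps of $f_{BJ,1}$ allow exact moves along rays that start at rational points.

**Lemma 4.** *Let $k\ge2$ be an integer, and let $a\in\mathbb Z^m$ and $y\in[0,1]^m$ satisfy $a-(k-1)y\in[0,1]^m$. For $0<t\le1$ put $u:=(1-t)a/k+ty$. Then $f_{BJ,1}(u;C)=y$ for some $C\in[k-1,k)$.*

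**Proof.** Choose $\omega\in(0,1]$ with $t=\omega(k-1)/(k-\omega)$, and let $C:=k-\omega$. Then $u\in[0,1]^m$ and
$$Cu=a-\omega\,(a-(k-1)y),$$
so $a_i-\omega\le Cu_i\le a_i$. On this range the definition of $f_{BJ,1}$ gives
$$(k-1)f_{BJ,1}(u_i;C)=a_i-(a_i-Cu_i)/\omega=(k-1)y_i.\qquad■$$

### 3.1 Irrational values

**Theorem 2.** *On every finite subset of $[0,1]$, every MDFF agrees with a composition of functions $f_{BJ,1}$.*

**Proof.** Let $x$ satisfy (3). We show that every $y\in Q(x)$ is reached, by induction on the number of irrational coordinates of $y$. Proposition 1 settles the rational case.

Otherwise, choose by Dirichlet's theorem a multiple $k\ge2$ of the denominators of the rational coordinates, and $a\in\mathbb Z^m$, with $|ky-a|_\infty$ sufficiently small. Then $a_i=ky_i$ at the rational coordinates, and
$$a-(k-1)y=y+(a-ky)\in[0,1]^m.$$
If a constraint $P_n\le1$ of $Q(x)$ is tight at $y$, then $kP_n(a/k)-k=n\cdot(a-ky)$ is an integer of absolute value less than $1$. So the constraint is tight at $a/k$ too.

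Hence $u:=(1-t)a/k+ty$ lies in $Q(x)$ for all $t<1$ close to $1$, and it shares the rational coordinates of $y$. Choose $t$ so that one more coordinate is rational. Then $u$ is reached by induction, and Lemma 4 leads from $u$ to $y$. ■

### 3.2 Depth independent of the instance

The next lemma performs, with Burdett–Johnson functions, a reduction of the kind introduced by Frank and Tardos [13].

**Lemma 5.** *Let $x$ satisfy (3) and $x_1\ge1/N$ for an integer $N\ge3$. A composition of at most $m$ functions $f_{BJ,1}$ maps $x$ to a rational point $w$ that satisfies (3) and $Q(w)=Q(x)$ and has a common denominator at most $(2N)^{m(m+2)}$.*

**Proof.** Call $w$ *equivalent* to $x$ if $n\cdot w-n_0$ and $n\cdot x-n_0$ have the same sign for all $n\in\mathbb Z^m$ with $|n|_1\le N$ and all $n_0\in\mathbb Z$. Such a point satisfies (3), $w_1\ge1/N$ and $Q(w)=Q(x)$.

Suppose that after $j$ steps the current point $w$ is equivalent to $x$, and that at least $j$ coordinates are multiples of $1/B$ for an integer $B\le(2N)^{j(m+2)}$. Dirichlet's theorem gives a positive multiple $k\le2B(2N)^m$ of $2B$ and a vector $a\in\mathbb Z^m$ such that $\xi:=kw-a$ satisfies $|\xi|_\infty\le1/(2N)$. The vector $\xi$ vanishes at all coordinates where $w$ is a multiple of $1/B$. If $\xi=0$, we are done.

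Otherwise put $\tau:=1/(2N|\xi|_\infty)\ge1$ and $y:=(a+\tau\xi)/k$. For $|n|_1\le N$,
$$k(n\cdot y-n_0)=(n\cdot a-kn_0)+\tau\,n\cdot\xi,\qquad|\tau\,n\cdot\xi|\le\tfrac12.$$
The first summand is an integer, so the sign does not change if $\tau$ is replaced by $1$. Thus $y$ is equivalent to $x$. In particular, $a-(k-1)y=y-\tau\xi\in[0,1]^m$. Lemma 4 with $t=1/\tau$ maps $w$ to $y$.

At least $j+1$ coordinates of $y$ are multiples of $1/(2Nk)$, namely the previous ones and one where $|\xi_i|$ is largest. Since $2Nk\le B(2N)^{m+2}$, the induction continues. ■

**Theorem 3.** *Consider instances of the 1D-CSP with arbitrary real lengths.*

1. *If there are at most $m$ item lengths, all in $[L/N,L-L/N]$ for an integer $N\ge3$, then a composition of functions $f_{BJ,1}$ of depth $N^{O(m^4)}$ attains $z_{LP}$.*
2. *For every $0<\varepsilon<1$ and every instance, some composition $g$ of functions $f_{BJ,1}$ of depth $2^{O(\varepsilon^{-9})}$ satisfies $z[g]\ge(1-\varepsilon)z_{LP}$.*

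**Proof.** As in Corollary 1, the first part requires reaching a vertex of $Q(x)$. This vertex has a common denominator at most $N^m$. Apply Lemma 5 and then Proposition 1.

The second part uses the separation of small items from [12]. Let $L=1$ and $N:=\max\{3,\lceil1/\varepsilon\rceil\}$. Let $E$ be the instance, $z_M:=\sum b_il_i$ its material bound, and $E_1$ the subinstance of the items longer than $1/N$.

Pack $t$ copies of $E_1$ optimally and add the $t$ copies of the remaining items by first fit. If a new bin is opened, then all bins but one are filled to at least $1-1/N$. Dividing by $t$ and letting $t\to\infty$ gives
$$z_{LP}(E)\le\max\{z_{LP}(E_1),\ z_M/(1-1/N)\}.$$
So either the identity $f_{BJ,1}(\cdot\,;1)$ suffices, or $z_{LP}(E_1)=z_{LP}(E)$. Assume the latter.

Shorten all items of $E_1$ that exceed $1-1/N$ to this length. This does not change the feasible patterns. Take optimal dual prices $\pi_i\in[0,1]$ and group the items according to $\lfloor N^2\pi_i\rfloor$. Delete group $0$, and replace every other item by the shortest item of its group. The resulting instance $E_2$ has at most $N^2$ lengths.

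The prices of the shortest items are dual feasible for $E_2$, and each item has lost at most $N^{-2}$ of its price. The total demand of $E_1$ is at most $Nz_{LP}(E_1)$. Hence
$$z_{LP}(E_2)\ge(1-1/N)\,z_{LP}(E).$$
By the first part, a composition $g$ of depth $N^{O(N^8)}$ attains $z_{LP}(E_2)$. Since $g$ is nonnegative and nondecreasing, its bound for $E$ is at least as large. ■

## 4 Lower bounds on the depth

### 4.1 Staircase functions versus $f_{BJ,1}$

As single functions, $f_{BJ,1}$ and $f_{CCM,1}$ are incomparable [19]. Their worst-case behaviour at bounded depth separates them: Theorem 3 fails even if all three staircase families are used together.

Write a staircase function as $f_{FS,1}(\cdot\,;k-1)$, $f_{VB,2}(\cdot\,;k)$ or $f_{CCM,1}(\cdot\,;C)$ with $k=\lfloor C\rfloor+1$, and call $k\ge2$ its *order*. A staircase function of order $k$ moves every point by at most $1/(k-1)$.

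**Theorem 4.** *For every integer $L\ge10$ there is an instance with integer data, stock length $L$, three items and $z_{LP}\ge5/4$, such that every composition $g$ of $D$ functions from the three staircase families satisfies*
$$z[g]\le1+1000\,L^{-1/2^D}.$$
*In particular, no fixed depth guarantees a ratio $z[g]/z_{LP}$ greater than $4/5$.*

**Proof.** Let $\alpha:=(\sqrt3-1)/2$. Take one item of relative length $s_0:=\lceil(1-2\alpha)L\rceil/L$ and two of relative length $t_0:=\lceil\alpha L\rceil/L$. Then $\frac14<s_0<\frac12$, $\frac13<t_0<\frac12$ and $s_0+2t_0>1$. The prices $\frac14$ and $\frac12$ are therefore dual feasible, so $z_{LP}\ge5/4$.

Let $(s_j,t_j)$ be the image of $(s_0,t_0)$ after $j$ functions, and let $\delta_j$ be its distance from $(1-2\alpha,\alpha)$ in the maximum norm. We may assume $z[g]>1$. Dual feasibility then forces $s_j+2t_j>1$ for all $j$. We claim that
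$$\delta_j\le\tfrac1{10}\ \Longrightarrow\ \delta_{j+1}\le13\sqrt{\delta_j}.\tag{9}$$

Drop the index $j$, and note that $s,t\in(0,\frac12)$. Let the next function have order $k$. If it is $f_{CCM,1}(\cdot\,;C)$, then $\lfloor Cs\rfloor+2\lfloor Ct\rfloor\ge k$. Hence
$$\operatorname{frac}(Cs)+2\operatorname{frac}(Ct)+(k-C)\le C(s+2t-1)\le3k\delta.$$
It follows that
$$|k\alpha-\lfloor Ct\rfloor|\le(k-C)\alpha+C\delta+\operatorname{frac}(Ct)\le4k\delta.$$
At $s$ and $t$, the function $f_{VB,2}(\cdot\,;k)$ agrees with $f_{CCM,1}(\cdot\,;C)$ for $C$ slightly below $k$. So does $f_{FS,1}(\cdot\,;k-1)$, unless $ks$ or $kt$ is an integer, in which case $\|2k\alpha\|\le2k\delta$.

In all cases $\|k\sqrt3\|=\|2k\alpha\|\le8k\delta$. Since $|3k^2-p^2|\ge1$ for integers $p$, we also have $\|k\sqrt3\|\ge1/(4k)$. Thus $k\ge(32\delta)^{-1/2}$, and the step moves $s$ and $t$ by at most $2/k<12\sqrt\delta$. This proves (9).

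If $169L^{-1/2^D}\le\frac1{10}$, then $\delta_0\le1/L$ and (9) give $\delta_j\le169L^{-1/2^j}$ for all $j\le D$. The assertion follows from $z[g]\le1+3\delta_D$. Otherwise it follows from $z[g]\le\frac32$. ■

### 4.2 A convex function

Let $f$ be the symmetric function with $f(x)=2x^2$ on $[0,\frac12]$. It is an MDFF by Theorem 1 of [19]. It shows that, for fixed $m$, the polynomial depth in our Theorem 1 cannot be lowered to $(Ld)^{o(1)}$.

**Proposition 2.** *Let $L\ge4$ be an integer. Every composition of functions from the four families that agrees with $f$ at $1/L$ and $1/4$ has depth at least $(L-1)/8$.*

**Proof.** All intermediate images of $1/L$ are at most $1/L$ by dual feasibility. They are positive because $f(1/L)>0$. So each function used is positive at some $t\le1/L$.

For a staircase function this forces order $k\ge L$. For $f_{BJ,1}(\cdot\,;C)$ it forces $C/L>\operatorname{frac}(C)$, i.e. $\operatorname{frac}(C)/\lfloor C\rfloor<1/(L-1)$. Moreover,
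$$0\le Cx-\lfloor C\rfloor f_{BJ,1}(x;C)\le\operatorname{frac}(C),$$
so this function moves every point by at most $\operatorname{frac}(C)/\lfloor C\rfloor$.

Thus no function in the composition moves a point by more than $1/(L-1)$. But $\frac14$ has to be moved to $\frac18$. ■

## 5 Rounding without addition

Clearing the denominators in Proposition 1 gives a description of all nonnegative integer-valued superadditive functions on finite sets.

**Theorem 5.** *Let $F:\mathbb R_+\to\mathbb Z_+$ be superadditive and let $A\subset\mathbb R_+$ be finite. Then there are positive rational numbers $\lambda_1,\dots,\lambda_D$ with*
$$F(a)=\big\lfloor\lambda_D\big\lfloor\cdots\lfloor\lambda_2\lfloor\lambda_1a\rfloor\rfloor\cdots\big\rfloor\big\rfloor\qquad\text{for all }a\in A.$$

**Proof.** The function $F$ is nondecreasing and $F(0)=0$. Let $a_1<\dots<a_m$ be the positive elements of $A$. Choose an integer $B>2a_m$, and put
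$$d:=\max\{1,F(B)\},\qquad x_i:=a_i/B,\qquad y_i:=F(a_i)/d.$$
Each constraint of $Q(x)$ comes from an inequality $\sum n_ia_i\le B$ or $\sum_{i\ne j}n_ia_i\le a_j$ with nonnegative integer coefficients. Superadditivity and monotonicity therefore give $y\in Q(x)$.

Let $T_{k_1},\dots,T_{k_D}$ be the steps from Proposition 1, so that $k_D=d+1$. Put $\lambda_1:=k_1/B$ and $\lambda_j:=k_j/(k_{j-1}-1)$ for $j\ge2$. After $j$ roundings, the vector $(a_i)$ has become $k_j-1$ times the $j$-th point of the walk. For $j=D$ this is $dy=(F(a_i))$. ■

Conversely, every such nested floor function is superadditive.

**Corollary 2.** *Let $a\in\mathbb R^m$ have positive entries, let $a_0\ge0$, and let $c\cdot\xi\le c_0$ be an inequality with integer data that is valid for $S:=\{\xi\in\mathbb Z_+^m:a\cdot\xi\le a_0\}$. Start from $a\cdot\xi\le a_0$, and repeatedly multiply the current inequality by a positive number and round down all its coefficients and its right-hand side. For suitable multipliers, finitely many repetitions give an inequality $c'\cdot\xi\le c_0'$ with $c'\ge c$ and $c_0'\le c_0$.*

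*If all $a_i\le a_0$ and $c\cdot\xi\le c_0$ defines a facet of $\operatorname{conv}S$ other than a nonnegativity constraint, then $c'=c$ and $c_0'=c_0$.*

**Proof.** The value function $F(t):=\max\{c\cdot\xi:\xi\in\mathbb Z_+^m,\ a\cdot\xi\le t\}$ is superadditive with values in $\mathbb Z_+$. It satisfies $F(a_i)\ge c_i$ and $F(a_0)\le c_0$. Apply Theorem 5 to $A=\{a_0,\dots,a_m\}$.

A facet as stated contains, for each $i$, a point of $S$ with $\xi_i>0$. Validity of the derived inequality at these points forces equality. ■

## 6 Conclusion

Each of the four classical families generates by composition all rational restrictions of MDFFs to finite sets, and $f_{BJ,1}$ generates the irrational ones as well. In particular, each family attains the column generation bound of every instance. For an unbounded knapsack with positive weights, scaling and rounding a single row yields every integral valid inequality up to domination.

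The families are separated by the depth they need. For $f_{BJ,1}$, any prescribed relative accuracy is reached at a depth independent of the instance. For the staircase families, the worst-case ratio at every fixed depth is at most $4/5$.

These are representation results. The compositions are built from a known target, and they do not provide a faster way to compute $z_{LP}$. We do not know the best dependence of the depth on $m$ in Theorem 1 or on $\varepsilon$ in Theorem 3.
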